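# On sketching documents without a window or a shingle size

Claude

*Autonomous unpublished manuscript*

## Abstract

The resemblance of two documents is usually estimated from min-wise samples of their shingles, the substrings of a fixed size $w$. To draw such a sample in one pass, one chooses $w$ beforehand and keeps the last $w$ tokens in memory.

We first remove the window. For any $w$ and documents of length at most $n$, we construct a random order on shingles whose first $s$ elements can be found, as fingerprints and with high probability, in one pass with $O(s\log^3n+\log^5n)$ words. The usual estimate of resemblance still has mean squared error $O(1/s)$.

We then postpone the choice of $w$. One pass with memory polynomial in $\epsilon^{-1}\log n$ produces a single sketch of a document. With high probability, two such sketches give the resemblance within $\epsilon$ simultaneously for every $w$, up to the length of the shorter document, at which the two documents together have at least $w/3$ distinct shingles. By contrast, deciding from separate passes whether the resemblance is exactly 1 takes $\Omega(w)$ bits.

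## 1 Introduction

Broder [6] defined the *resemblance* of two documents through their sets of $w$-shingles, and showed that it can be estimated from small sketches computed separately for each document. The size of a sketch does not depend on $w$, but its computation depends on $w$ in two ways. A rolling fingerprint must subtract the token that leaves the window, so the window has to be stored. Also, $w$ must be chosen before the document is read, although different sizes detect different kinds of change. If the document is discarded after one reading, the choice is final.

Both costs look inherent. When a token arrives, we cannot know whether the shingle that it begins will have a small hash value. Nor can nearby sizes stand in for each other. In a document made of many records $aMb$, with a fixed string $M$ of length $w-2$ and varying tokens $a$ and $b$, the number of distinct shingles can grow by an arbitrarily large factor between sizes $w-1$ and $w$.

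We prove the following results for documents of length at most $n$.

- **A given size** (Theorems 1 and 2). There is a random order on shingles whose first $s$ elements can be fingerprinted, with high probability, in one pass with $O(s\log^3n+\log^5n)$ words. Under this order Broder's estimate has mean squared error $O(1/s)$ for every pair of documents of length at least $w$. The construction also handles containment, shingles counted with multiplicity, and locality-sensitive signatures.
- **All sizes** (Theorem 3). One pass with $O(\epsilon^{-4}\log^{17}n)$ words gives a sketch that serves every $w$. The error in the resemblance is $O(\epsilon)$ whenever both documents have length at least $w$ and together have at least $w/3$ distinct shingles. The last condition can fail only if each document is shorter than $2w$, or is periodic apart from its two ends.
- **Limits** (Theorem 4). Testing for resemblance exactly 1 needs $\Omega(w)$ bits. So does a rough estimate of resemblance if shingles may contain a gap.

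These are asymptotic results. We have not optimized the exponents, and nothing is gained for a small fixed $w$.

The one-pass methods known to us keep either the window, as in [6, 13], or a compressed copy of the text. The closest work is that of Becker et al. [3], who combine the two devices. They use $O(\sqrt n\log n)$ words to approximate one statistic, the maximum over $w$ of the number of distinct $w$-shingles divided by $w$. Theorem 3 estimates every term of this maximum in polylogarithmic memory. In genomics, several shingle sizes are handled by keeping a sketch for each [5], by truncating long shingles [14], or by lexicographic comparison [9]. We know of no earlier worst-case polylogarithmic memory bound for estimating resemblance in one pass, even at one arbitrary size.

Several tools are borrowed. Following candidates through prefixes of doubling length, and storing their occurrences as arithmetic progressions, comes from streaming pattern matching [18, 7]. Thinning positions according to their contents is the principle of locally consistent parsing [19]. Thorup [21] showed that second moments suffice to analyze bottom-$s$ samples. Lemma 9 adapts a charging argument of Kempa and Kociumaka [12]. The splitting of intervals in Section 5 follows the q-digest [20]; see also [17] on estimating a distribution by threshold queries.

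The argument has three steps. First, a prefix that is far from periodic begins only a small fraction of the distinct shingles of a document (Section 2). Hence most hash values can be settled after reading a short prefix, at little cost in variance (Section 3), and only a few candidates need to be followed (Section 4). Finally, a document can be divided on-line into a few parts, in each of which nearby shingle sizes are interchangeable (Section 5).

## 2 Definitions and three counting lemmas

A document is a string of at most $n$ tokens, where $n$ is known in advance. A token fits in a word of $O(\log n)$ bits. Put $\lambda=\lceil\log_2n\rceil$. Documents are fixed before the random choices are made, and are read separately using a common random seed. "With high probability" means with probability at least $1-n^{-c}$, for any constant $c$ fixed in advance.

Let $S(D,w)$ be the set of substrings of $D$ of length $w$. For documents of length at least $w$, resemblance and containment are

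$$r_w(A,B)=\frac{|S(A,w)\cap S(B,w)|}{|S(A,w)\cup S(B,w)|},\qquad c_w(A,B)=\frac{|S(A,w)\cap S(B,w)|}{|S(A,w)|}.$$

The *variety* of a string $P$ of even length $2m$ is
$$\nu(P)=|S(P,m)|.$$
For example, `abababab` has variety 2 and `aaaabaaa` has variety 5.

We use the theorem of Fine and Wilf [8] in the following form. If two stretches of a text have periods $p$ and $p'$ and overlap in at least $p+p'$ tokens, then their union has period $\gcd(p,p')$.

**Lemma 1** *Let $P$ have even length at most $w$. Then at most $1+|S(D,w)|/\nu(P)$ members of $S(D,w)$ begin with $P$. The same holds if all shingles are counted with multiplicity.*

**Proof:** Let $|P|=2m$. Choose one occurrence of each shingle that begins with $P$, and let these start at $p_1<\dots<p_k$. For $Q\in S(P,m)$, let $t(Q)\in[0,m]$ be the offset of its first occurrence in $P$.

We claim that $p_j+t(Q)\le p_k$ for $j<k$. This is clear if $p_k-p_j\ge m$. Otherwise $p_k-p_j$ is a period of $P$, and every first occurrence has offset less than this period.

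So a shingle of $D$ starts at $p_j+t(Q)$. Its first $m$ tokens determine $Q$, and hence $t=t(Q)$. The shingle at $p_j$ consists of the first $t$ tokens of $P$ followed by the first $w-t$ tokens of the new shingle, so $j$ is determined too. Thus $(k-1)\nu(P)\le|S(D,w)|$.

For multiplicities, take all occurrences and note that the position $p_j+t(Q)$ determines $Q$ and $j$. $\Box$

The next two lemmas are of a kind familiar in the combinatorics of finite words [15].

**Lemma 2** *If $Q$ is a substring of $P$, both have even length, and $|Q|\le|P|/2$, then $\nu(Q)\le\nu(P)$.*

**Proof:** Let $|P|=2m$. The claim is trivial if $\nu(P)=m+1$. Otherwise, for each $\ell<m$, some substring of length $\ell$ occurs twice in $P$. Slide the two occurrences to the right while they remain equal. Either one reaches the end of $P$, in which case every member of $S(P,\ell)$ has a right extension, or some member has two right extensions and at most one has none. In both cases $|S(P,\ell)|\le|S(P,\ell+1)|$. Hence $\nu(Q)\le|S(P,|Q|/2)|\le\nu(P)$. $\Box$

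**Lemma 3**

(a) *Suppose that $|S(T,m)|\le z$, $m\ge3z+1$ and $|T|\ge m+z$. Then $T$ without its first and last $z$ tokens has a period at most $z$.*

(b) *Let $y\ge1$ be an integer. Consider the substrings of $D$ of length $2m$ and variety at most $y$ that start in a given interval of at most $m+1$ positions. They all lie in one substring $T$ with $|S(T,2m)|\le7y$.*

**Proof:** (a) For $1\le i\le|T|-m-z+1$, two of the $m$-shingles starting at $i,\dots,i+z$ coincide. Therefore $T[i+z\,..\,i+m-1]$ has a period at most $z$. Consecutive stretches of this form overlap in $m-z-1\ge2z$ tokens. Join them one at a time by Fine and Wilf.

(b) Let $T$ extend from the first of these substrings through the last. Every $m$-shingle of $T$ lies in one of those two, so $|S(T,m)|\le2y$. If $m\le6y$, then $|S(T,2m)|\le m+1\le7y$. Otherwise apply (a) with $z=2y$. At most $2y$ distinct $2m$-shingles lie in the periodic part, and at most $4y$ others meet the two ends. $\Box$

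By (a), a document of length at least $2w$ with fewer than $w/3$ distinct shingles is periodic apart from its ends, as claimed in the introduction.

## 3 Estimating resemblance with a lazy hash function

### 3.1 The hash function

Fix $2\le w\le n$, and let $L$ be the largest integer with $2^L<w$. For $0\le i\le L$, a string has *level* $i$ if its length is $\ell_i=2^i$. Shingles have level $L+1$ and length $\ell_{L+1}=w$. Note that $L+1\le\lambda$. If $P$ has level $i\ge1$, then $P'$ denotes its prefix of level $i-1$.

Let $K$ be a power of two, to be chosen later, and let $R$ be the least power of two that is at least $4n$. Let $U_1,\dots,U_{L+1}$ be independent random functions. The function $U_i$ assigns to the strings of level $i$ values that are uniform on $\{1/R,2/R,\dots,1\}$ and $k$-wise independent, where $k$ is a sufficiently large even multiple of $\lambda$.

Each string gets a *threshold* $q(P)$ and a *value* $h(P)$. It is *live* if $h(P)\le q(P)$, and *dead* otherwise. At level 0, put $q=1$ and $h=0$. At level $i$ with $1\le i\le L$, let

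$$e(P)=\sum_{Q\in S(P,\ell_{i-1}),\ Q\text{ live}}\frac1{q(Q)}.$$

Let $\tilde\nu(P)$ be the point of $[\nu(P)/2,\,2\nu(P)]$ nearest to $e(P)$. Let $q(P)$ be the largest power of two not exceeding
$$\min\{q(P'),\,K/\tilde\nu(P)\}.$$
At level $L+1$, put $q(P)=0$. At every level $i\ge1$, put

$$h(P)=\begin{cases}q(P')\,U_i(P),&\text{if }P'\text{ is live;}\\ h(P'),&\text{otherwise.}\end{cases}$$

Thus a shingle inherits the value of its shortest dead prefix, and large values are settled early. The algorithm will not know $\nu(P)$, but we shall see that $\tilde\nu(P)=e(P)$ with high probability. At levels $1,\dots,L$ the definition gives

$$q(P)\le\frac{2K}{\nu(P)},\qquad\text{and}\qquad q(P)\ge\frac K{4\nu(P)}\ \text{ whenever }q(P)<q(P').\tag{1}$$

Order the shingles by $h$, breaking ties in any fixed way. For a set $X$ of shingles, let $\mathrm{MIN}_s(X)$ be its first $s$ elements, or all of $X$ if it has fewer. Let
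$$\mathrm{LOW}_x(X)=\{u\in X:h(u)\le x\}.$$
Throughout, $x$ is a multiple of $1/R$ in $[0,1]$.

### 3.2 A martingale

Define

$$q_x(P)=\max\{x,q(P)\},\qquad W_x(P)=\frac{\mathbf 1[h(P)\le q_x(P)]}{q_x(P)},$$

where $x>0$ is required at level $L+1$. Put $b_x(P)=\min\{4\nu(P)/K,\,1/x\}$ at levels $1,\dots,L$, and $b_x(P)=1/x$ at level $L+1$.

**Lemma 4** *Let $P$ have level $i\ge1$, and condition on $U_1,\dots,U_{i-1}$. Then $W_x(P)$ depends only on $U_i(P)$ and has mean $W_x(P')$. Either it is constant or it is always at most $b_x(P)$.*

**Proof:** The conditioning fixes $q(P)$, $q(P')$ and $h(P')$. If $P'$ is dead, both weights equal $1/x$ when $h(P')\le x$, and both are 0 otherwise. If $P'$ is live and $q_x(P)=q_x(P')$, both weights equal $1/q_x(P)$.

In the remaining case $P'$ is live and $q_x(P)<q_x(P')=q(P')$. Then $W_x(P)$ equals $1/q_x(P)$ with probability $q_x(P)/q(P')$, and is otherwise 0. The bound follows from (1). $\Box$

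Let $f$ give nonnegative weights, with total $\|f\|$, to finitely many strings of one level. Write $f(P)$ for the total weight of those that begin with $P$. By Lemma 4, the sums

$$Z_i=\sum_{P\text{ of level }i}f(P)W_x(P)$$

form a martingale with $Z_0=\|f\|$. If $f$ is the indicator of a set $X$ of shingles, then $Z_{L+1}=|\mathrm{LOW}_x(X)|/x$.

Call a weighting of shingles *$N$-spread* if $\|f\|\le N$ and $f(P)\le2+N/\nu(P)$ at levels $1,\dots,L$. We use the same term for a set with such an indicator. By Lemma 1, every subset of $S(A,w)\cup S(B,w)$ is $N$-spread for $N\ge|S(A,w)|+|S(B,w)|$. Likewise, every subset of $S(A,w)$ is $N$-spread for $N\ge|S(A,w)|$.

**Lemma 5** *If $f$ is $N$-spread and $x>0$, then*
$$\mathbf{Var}(Z_L)\le N\left(\frac2x+\frac{4\lambda N}K\right).$$
*If $f$ is the indicator of a set, the same bound holds for $Z_{L+1}$.*

**Proof:** Put $\sigma(P)=\mathbf E(W_x(P)-W_x(P'))^2$. Martingale increments are orthogonal, and the terms of one increment are conditionally pairwise independent. Writing $u_i$ for the prefix of $u$ of level $i$, we get

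$$\mathbf{Var}(Z_j)=\sum_{i=1}^j\sum_{P\text{ of level }i}f(P)^2\sigma(P)=\sum_uf(u)\sum_{i=1}^jf(u_i)\sigma(u_i).$$

Since $\mathbf EW_x(P)=1$, Lemma 4 gives $\sigma(P)\le4\nu(P)/K$ at levels up to $L$. Hence the terms $N/\nu(u_i)$ in the bound on $f(u_i)$ contribute at most $4\lambda N/K$ to the inner sum.

Also $\sum_{i\le j}\sigma(u_i)=\mathbf EW_x(u_j)^2-1\le1/x$, so the constant terms contribute at most $2/x$. For a set, $f(u_{L+1})\le1$ is covered by the constant term. $\Box$

**Lemma 6** *There is a constant $C$ with the following property. Let $0<\theta\le1$ and $K\ge C\lambda^3/\theta^2$. Let $f$ be the indicator of a set $X$ of at most $N$ strings of level $j$, and suppose that $f(P)b_x(P)\le8N/K$ at levels $1,\dots,j$. Then $|Z_j-|X||\le\theta N$ with high probability.*

*In particular, if $X$ is an $N$-spread set of shingles, and $xN\ge K$ or $x=1$, then with high probability*
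$$\left|\frac{|\mathrm{LOW}_x(X)|}x-|X|\right|\le\theta N.\tag{2}$$

**Proof:** We use the inequality of Bellare and Rompel [4]. For even $k\ge4$, a sum of $k$-wise independent variables in $[0,1]$ with mean $\mu$ deviates from $\mu$ by at least $t$ with probability at most $8((k\mu+k^2)/t^2)^{k/2}$.

Condition on $U_1,\dots,U_{i-1}$, and suppose that $Z_{i-1}\le2N$. Multiply the nonconstant terms of $Z_i$ by $K/(8N)$. They then lie in $[0,1]$ and have total mean at most $K/4$. Take $t=\theta K/(8\lambda)$. If $K\ge128k\lambda^2/\theta^2$, the inequality gives
$$\mathbf{Pr}\big(|Z_i-Z_{i-1}|\ge\theta N/\lambda\big)\le8\cdot2^{-k}.$$
Until such a deviation occurs, the sums stay at most $2N$. A union bound over the levels proves the first claim.

For an $N$-spread set with $xN\ge K$, we have $f(P)b_x(P)\le2/x+4N/K\le6N/K$. For $x=1$, the left side of (2) is zero. $\Box$

From now on $K\ge16C\lambda^3$, so that $\theta=1/4$ is always allowed.

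### 3.3 The estimate

**Theorem 1** *Let $K\ge s\lambda$, and put $M(D)=\mathrm{MIN}_s(S(D,w))$. For any documents $A$ and $B$ of length at least $w$, the estimate of [6],*
$$\hat r=\frac{|\mathrm{MIN}_s(M(A)\cup M(B))\cap M(A)\cap M(B)|}{|\mathrm{MIN}_s(M(A)\cup M(B))|},$$
*satisfies $\mathbf E(\hat r-r_w(A,B))^2=O(1/s)$.*

**Proof:** Let $Y$ and $X$ be the union and the intersection of the two shingle sets, and put $r=|X|/|Y|$. If $|Y|\le s$, the estimate is exact. Otherwise $s\hat r=|\mathrm{MIN}_s(Y)\cap X|$.

Choose $x$ with $s\le x|Y|\le s+1$. Both $\mathrm{MIN}_s(Y)$ and $\mathrm{LOW}_x(Y)$ are initial segments of $Y$, so one contains the other. Therefore

$$|s\hat r-sr|\le\big||\mathrm{LOW}_x(X)|-sr\big|+\big||\mathrm{LOW}_x(Y)|-s\big|.$$

The two sample sizes have means within 1 of $sr$ and $s$, respectively. By Lemma 5 with $N=2|Y|$, each has variance at most $2xN+4\lambda(xN)^2/K=O(s)$. $\Box$

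## 4 Implementation

### 4.1 Fingerprints and random functions

We name strings by polynomial fingerprints [11], with a random base $z$ modulo a sufficiently large prime of $O(\log n)$ bits. They satisfy
$$\phi(XY)=\phi(X)z^{|Y|}+\phi(Y).$$
With high probability, distinct substrings of equal length in the documents under consideration have distinct fingerprints. We condition on such a $\phi$, and also use it to break ties.

To obtain $U_i(P)$, evaluate a random polynomial of degree less than $k$ at $\phi(P)$, over a large enough field of characteristic two, and keep $\log_2R$ bits. The whole seed takes $O(\lambda^2)$ words.

### 4.2 The number of live strings

**Lemma 7** *For a fixed document $D$, the following hold with high probability.*

(a) *$\tilde\nu(P)=e(P)$ for all substrings $P$ of levels $1,\dots,L$.*

(b) *For every $i\le L$, every substring of length at most $2\ell_i$ contains $O(K\lambda)$ distinct live strings of level $i$.*

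**Proof:** (a) Let $P$ have level $i$. Apply Lemma 6 with $x=0$, $X=S(P,\ell_{i-1})$, $N=\nu(P)$ and $\theta=1/4$. Then $Z_{i-1}=e(P)$. The hypothesis holds because, for a prefix $Q$ of a member of $X$, Lemmas 1 and 2 give
$$f(Q)\nu(Q)\le\nu(Q)+\nu(P)\le2N.$$
Thus $e(P)$ is within $\nu(P)/4$ of $\nu(P)$.

(b) Level 0 is trivial. Otherwise let $\ell_i=2m$. The possible starting positions are covered by two intervals of $m+1$ positions. Fix one of them and a power of two $y$. Let $X$ consist of the strings of level $i$ that start in this interval and have variety at most $y$.

By Lemma 3(b), $X\subseteq S(T,2m)$ with $|S(T,2m)|\le7y$. Lemmas 1 and 2 now give $f(Q)\nu(Q)\le8y$. Lemma 6 with $x=0$ and $N=7y$ shows that $\sum_{P\in X}W_0(P)\le9y$ with high probability.

By (1), a live string of variety greater than $y/2$ has $W_0(P)>y/(4K)$. So $X$ has at most $36K$ such strings. Sum over the $O(\lambda)$ values of $y$.

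In both parts there are only polynomially many events to consider. $\Box$

### 4.3 Computing the sample

**Lemma 8** *Given $x>0$ and a capacity $\Gamma$, there is a one-pass algorithm that uses $O(K\lambda^2+\Gamma\lambda)$ words and $O(\lambda^2)$ arithmetic operations per token. With high probability, it returns the fingerprints and values of $\mathrm{LOW}_x(S(D,w))$ if this set has at most $\Gamma$ elements, and reports overflow otherwise. The $O(K\lambda^2)$ words can be shared among different values of $x$.*

**Proof:** For each level $i\le L$ we keep two tables, one of live strings and one of dead strings with value at most $x$. They record all occurrences of these strings that lie within the last $\ell_{i+1}\le2\ell_i$ tokens. A final table accumulates the sample. We also maintain the fingerprint of the text read so far.

*Entries.* The occurrences of a string $Q$ within $2|Q|$ tokens form an arithmetic progression. Indeed, two consecutive gaps are periods of $Q$ with sum at most $|Q|$, so by Fine and Wilf both equal their greatest common divisor. The text between consecutive starting positions is always the same prefix of $Q$.

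We therefore store $\phi(Q)$, $q(Q)$, $h(Q)$, the progression, the fingerprint of the text before its first member, and the fingerprint of the repeated prefix with its power of $z$. This takes $O(1)$ words, and allows us to append an occurrence or remove the first. Entries are kept in search trees by fingerprint and by first position. Each live table also maintains the sum of $1/q(Q)$ over its entries.

*A step.* When a token arrives, remove the expired occurrence, if any, at each level, and insert the token at level 0. Then for $i=1,\dots,L+1$, let $P$ be the string of the last $\ell_i$ tokens, provided that this many have been read.

If neither table of level $i-1$ has an occurrence starting where $P$ starts, then $P'$ is dead with value greater than $x$, and so is $P$. Otherwise that occurrence is the first of its progression, and it gives us $\phi(P)$, $q(P')$ and $h(P')$. For $i\le L$, the sum kept by the live table of level $i-1$ is exactly $e(P)$. We compute $q(P)$, using $e(P)$ for $\tilde\nu(P)$, and then $h(P)$. If $P$ belongs in a table, we insert it.

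By Lemma 7, with high probability these computations are correct and the live tables take $O(K\lambda^2)$ words in total. We abort if they need more. The live tables do not depend on $x$.

*Overflow.* Each of the other tables has capacity $\Gamma$. When a new entry would exceed it, the table records the starting position of that occurrence and accepts nothing further.

At the end, call a position *valid* if a shingle starts there. Occurrences reach a table in order of their starting positions, so the valid ones come first. If a valid position was refused, there were $\Gamma+1$ distinct dead strings of one level, with values at most $x$, at valid positions. These extend to distinct shingles with the same values, so it is correct to report overflow. If no valid position was refused, the final table is the whole sample. $\Box$

**Theorem 2** *Let $K$ be a sufficiently large power of two of order $s\lambda+\lambda^3$. For every $2\le w\le n$, the fingerprints and values of $\mathrm{MIN}_s(S(D,w))$ can be computed with high probability in one pass, using $O(s\log^3n+\log^5n)$ words and $O(\log^3n)$ arithmetic operations per token.*

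**Proof:** Run Lemma 8 with $\Gamma=3K$ for $x=1,1/2,\dots,2^{-\lambda}$, and take the first $s$ elements of the largest complete sample. Let $N=|S(D,w)|$. If $N\le2K$, the sample for $x=1$ is complete. Otherwise some $x$ has $K<xN\le2K$. By (2), its sample has between $3K/4\ge s$ and $5K/2$ elements with high probability. $\Box$

### 4.4 Containment, multiplicities and signatures

Keep $K$ as in Theorem 2.

*Containment.* Put $X=S(A,w)\cap S(B,w)$ and $\mu=x|S(A,w)|$. As in [6], estimate $c=c_w(A,B)$ by
$$\hat c=|\mathrm{LOW}_x(X)|\,/\,|\mathrm{LOW}_x(S(A,w))|,$$
with $0/0=0$. The samples of $A$ and $B$ come from Lemma 8, with capacities large enough to hold them. Since $0\le\hat c\le1$,
$$\mu|\hat c-c|\le\big||\mathrm{LOW}_x(X)|-c\mu\big|+\big||\mathrm{LOW}_x(S(A,w))|-\mu\big|.$$
Lemma 5 gives mean squared error $O(1/\mu+1/s)$, whatever the size of $B$.

*Multiplicities.* Let $n_D(u)$ count the occurrences of $u$ in $D$. Put $f=|n_A-n_B|$ and $N=\|n_A\|+\|n_B\|$. The resemblance of the two bags (Option A in [6]) is $(N-\|f\|)/(N+\|f\|)$. The lengths of the documents determine $N$, and $f$ is $N$-spread by Lemma 1.

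Unless it overflows, the algorithm of Lemma 8 obtains $\phi(u)$ and the integer $W_x(u')$ at every occurrence of a shingle $u$ with $W_x(u')>0$. For each $x$ used in Theorem 2, add this integer to coordinate $\phi(u)$ of a linear $\ell_1$ sketch. Such a sketch has $O(\epsilon^{-2})$ words and estimates the $\ell_1$ norm within a factor $1\pm\epsilon$ with probability $9/10$ [10]. The difference of the sketches of $A$ and $B$ then estimates $Z_L$.

Use the largest $x$ with $xN\le2K$. By (2), applied with $2K/x$ in place of $N$, overflow is unlikely. Either $x=1$ and $Z_L=\|f\|$, or Lemma 5 gives $\mathbf{Var}(Z_L)=O(N^2/s)$. Thus $s=O(\epsilon^{-2})$ gives the resemblance of the bags within $O(\epsilon)$, with probability at least $2/3$.

*Signatures.* List the pairs $(1,u)$ for $u\in S(D,w)$ in hash order, then the pairs $(2,u)$, and so on. Let $p$ be a power of two of order $\epsilon^2$, and let $s=\lceil p^{-1}\ln(1/\epsilon)\rceil$. Mark pairs with probability $p$, using a fresh $s$-wise independent function common to all documents. The *signature* of $D$ is the first marked pair among its first $s$, if there is one. It can be read off $M(D)$.

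Consider the corresponding list for $S(A,w)\cup S(B,w)$. For $t\le s$, its $t$-th pair is the first marked one with probability $p_t=p(1-p)^{t-1}$. In that case the signatures agree exactly when this pair belongs to both documents. Let $\Delta_t$ be the number of common pairs among the first $t$, minus $t\,r_w(A,B)$. Complete rounds of the list contribute zero to $\Delta_t$, so the proof of Theorem 1 gives $\mathbf E|\Delta_t|=O(\sqrt t)$. Summing by parts, the probability of agreement differs from $r_w(A,B)$ by at most

$$(1-p)^s+p_s\mathbf E|\Delta_s|+\sum_{t<s}p\,p_t\,\mathbf E|\Delta_t|=O(\epsilon).$$

## 5 Choosing the shingle size afterwards

**Theorem 3** *For $0<\epsilon<1$ there is a one-pass sketching algorithm that uses $O(\epsilon^{-4}\log^{17}n)$ words and has the following property. Let $A$ and $B$ be sketched separately with a common seed, and put $N_w=|S(A,w)\cup S(B,w)|$. With high probability, simultaneously for all $w\le\min\{|A|,|B|\}$, the sketches give $|S(A,w)|$, $|S(B,w)|$ and $N_w$ within $\epsilon(N_w+w)$. In particular, they give $r_w(A,B)$ within $O(\epsilon)$ for all such $w$ with $N_w\ge w/3$.*

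The proof occupies this section. We may assume that $\epsilon\ge1/n$, since otherwise we can store the document. Let $M$ be a sufficiently large power of two of order $\lambda^2/\epsilon$. For $w<M^2$ we can afford the window, and we keep an ordinary mergeable distinct-elements sketch [2] for each size. So assume that $w\ge M^2$.

Extend each document indefinitely on both sides by a marker of its own, drawn privately from a polynomially large supply of new tokens. With high probability the markers of $A$ and $B$ differ. Only $O(n)$ markers are ever read, so Sections 3 and 4 apply with $16n$ in place of $n$.

Let $\mathcal S_\ell$ be the set of substrings of length $\ell$ of the two extended documents. Every member extends in both directions, so $|\mathcal S_\ell|$ is nondecreasing in $\ell$. For $w\le\min\{|A|,|B|\}$ we have
$$|\mathcal S_w|=N_w+4w-2\le4n.$$

For a set $X$ of positions, let $X_\ell\subseteq\mathcal S_\ell$ be the set of strings of length $\ell$ that start there. If $X$ consists of all original positions of both documents, then $|X_w|=N_w+2(w-1)$. If it consists of those of $A$, then $|X_w|=|S(A,w)|+w-1$. We estimate these numbers.

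### 5.1 When nearby sizes are interchangeable

Let $H$ be a power of two with $M^2\le H\le n$. We deal with the sizes in $[H,2H)$. A *cell* is an interval $[a,a+d)\subseteq[H,2H)$, where the width $d$ is a power of two that divides $a$ and satisfies $M\le d\le H/M$. Its *checkpoints* are the $M$ sizes $a+jd/M$, for $0\le j<M$.

Relative to this cell, the *hull* at a position is the string of length $a+d$ that starts there. The *core* is the hull without its first and last $d$ tokens. Write $\mathrm{hull}(X)$ and $\mathrm{core}(X)$ for the sets of these strings over the positions in $X$, and put
$$\mathrm{gap}(X)=|\mathrm{hull}(X)|-|\mathrm{core}(X)|.$$

**Lemma 9** *Let $w$ lie in a cell, and let $g$ be the last checkpoint of that cell with $g\le w$. For any sets $X$ and $Y$ of positions,*
$$\big||X_w\setminus Y_w|-|X_g\setminus Y_g|\big|\le|X_w|-|\mathrm{core}(X)|+\frac{|\mathcal S_w|\log_2|\mathcal S_w|}M.$$

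**Proof:** Let $V$ consist of the members of $X_g$ that have at least two right extensions in $\mathcal S_w$. Any other member of $X_g$ has a unique extension, and it lies in $Y_g$ exactly when that extension lies in $Y_w$. The number of members of $X_w$ with a prefix in $V$ is $|V|+|X_w|-|X_g|$. This number therefore bounds the left side.

Since $g\ge a$, each member of $X_g$ determines its core. Choose $V^*\subseteq V$ with one member for each core that occurs in $V$. Then $|V|-|V^*|\le|X_g|-|\mathrm{core}(X)|$. It remains to prove that
$$M|V^*|\le|\mathcal S_w|\log_2|\mathcal S_w|.$$

Put $\delta=d/M$, so that $w-g<\delta$. For $v\in V^*$, take occurrences of two different extensions of $v$. Their longest common prefix has some length $\ell\in[g,g+\delta)$. For each $t\in\{0,\delta,\dots,(M-1)\delta\}$, move both occurrences $t$ places to the right. This gives two members of $\mathcal S_w$ that separate at depth $\ell-t$ in the trie of $\mathcal S_w$. At that node, one of them, say $u$, enters a child that contains at most half of the node's leaves. Charge $(v,t)$ to the pair $(u,\ell-t)$.

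A leaf has at most $\log_2|\mathcal S_w|$ such depths. Moreover, no pair is charged twice. The depth lies in $[g-t,g-t+\delta)$, so it determines $t$. Then $u$ determines $v$ without its first $t$ tokens. Since $t<d$, this includes the core, which determines $v\in V^*$. $\Box$

Nothing is assumed about $Y$ in Lemma 9. This is what allows the documents to be divided into parts independently of each other.

Divide the original positions of a document into consecutive *blocks* of $H/4$ positions. The last block may be shorter.

**Lemma 10** *If $X$ is a single block, then $\mathrm{gap}(X)\le2d$ for every cell of width $d$.*

**Proof:** The gap counts the positions of the block whose core has occurred earlier in the block but whose hull has not. Cores have length at least $3H/4$, so all the cores of the block cover a common stretch $T$ of at least $H/2$ tokens. Let $\pi$ be the least period of $T$, and extend $T$ to a maximal stretch $T^*$ with period $\pi$.

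Suppose that the cores at $i<j$ coincide. The stretch that they span has period $j-i<H/4$, so $\pi\le j-i$. By Fine and Wilf, $\pi$ divides $j-i$ and this stretch lies in $T^*$. Hence $j-\pi$ is in the block, and the cores at $j-\pi$ and $j$ both lie in $T^*$.

The two hulls then coincide unless the first leaves $T^*$ on the left or the second leaves it on the right. Each exception occurs for at most $d$ values of $j$. $\Box$

### 5.2 Computing the sketch

Choose $K$ of order $\lambda^3M^2$ so that Lemma 6 holds with $\theta=1/(2M)$. We run the following procedure for every $H$ and every power of two $\tau\le16n$. Here $\tau$ is a guess for $2|\mathcal S_w|$.

Put $x=\min\{1,K/\tau\}$. The *sample* of a set of strings of one length is its $\mathrm{LOW}_x$ under the hash function for that length. Its *estimated size* is the size of the sample divided by $x$. A sample with more than $3K$ elements is replaced by an overflow mark. The sample of a union is the union of the samples. We use one seed for cores and hulls, and an independent seed for checkpoints.

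Split the blocks into nine *classes* according to their index modulo 9. All hulls of a block end before the next block of its class begins, because hulls have length at most $2H$. The classes are handled separately.

Each class maintains a forest of cells. Initially it consists of the $M$ cells of width $H/M$, all *open*. An open cell has a *run*, which is a set of consecutive blocks of the class and is initially empty. For its run $X$, the cell stores samples of $\mathrm{core}(X)$ and $\mathrm{hull}(X)$. It also stores a sample of $X_g$ for each checkpoint $g$ of the cell and of its ancestors.

While a block of the class is read, every open cell computes the same samples for that block. Each set involved is the shingle set of a substring, so Lemma 8 applies. Then we do the following.

1. Each open cell tests the union of its run and the new block. The test succeeds if neither the core sample nor the hull sample overflows, and the estimated number of hulls exceeds the estimated number of cores by at most $2\tau/M$.
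2. If the test succeeds, or if the cell has width $M$, the block joins the run.
3. Otherwise the cell *splits*. It retains the checkpoint samples of two *parts*, namely its old run and the new block. It is no longer open, and its two halves become its children, open and with empty runs.
4. For each width we keep only the $2M$ leftmost cells. The others are discarded, together with their descendants.

After the document ends, we supply markers until all blocks are finished. The run of each open cell then also becomes a part.

There are $O(\lambda^2)$ choices of $H$, $\tau$ and class. Each has $O(M\lambda)$ cells, and each cell uses $O(M\lambda)$ instances of Lemma 8, of $O(K\lambda^2)$ words each. The total is
$$O(M^4\lambda^9)=O(\epsilon^{-4}\lambda^{17})$$
words.

### 5.3 Evaluating resemblance

Fix $w\in[H,2H)$, and suppose for now that $\tau\ge2|\mathcal S_w|$. In particular $\tau\ge H$.

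*Accuracy of the tests.* For $2\le\ell\le w$, every subset of $\mathcal S_\ell$ is $\tau$-spread by Lemma 1. By (2), the estimated size of a fixed subset is within $\tau/(2M)$ of its true size with high probability. Applying this to $\mathcal S_\ell$ itself shows that no sample at such a length overflows.

A tested set is determined by a document, a cell, and a first and a last block. There are polynomially many possibilities, so we may assume that all these estimates are accurate.

For a cell containing $w$, the hulls are longer than $w$, and the preceding argument does not apply to them. Here we need only a lower bound. For a possible tested set $X$, choose one hull extending each member of $X_w$. Hulls have length at most $2H$, so their hash function uses only proper prefixes of length at most $H\le w$. For these prefixes the chosen hulls have the same counts as $X_w$, and hence they form a $\tau$-spread set. By (2) and another union bound, the estimated size of $\mathrm{hull}(X)$ is at least $|X_w|-\tau/(2M)$, unless its sample overflows.

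*No cell containing $w$ is discarded.* Suppose that a cell with $a+d\le w$ splits. By the accuracy of the tests, the tested set $X$ has $\mathrm{gap}(X)>\tau/M$. Removing $d$ tokens from each end maps $\mathcal S_{a+d}$ onto $\mathcal S_{a-d}$, and a map loses no more elements on a subset than on its whole domain. Therefore
$$\tau/M<\mathrm{gap}(X)\le|\mathcal S_{a+d}|-|\mathcal S_{a-d}|.$$

Over all cells of width $d$ with $a+d\le w$, the right sides sum to at most $2|\mathcal S_w|\le\tau$. So fewer than $M$ of these cells ever split.

Now consider the cells to the left of a cell containing $w$ and of the same width. Each is a root, the sibling of that cell, or a child of one of the split cells just counted. There are at most $2M-1$ of them, which proves the claim.

*The parts.* It follows that the parts of the cells containing $w$, over the nine classes of both documents, cover all original positions. Call them $X^1,\dots,X^J$, in order of nonincreasing cell width. There are at most two for each class and width, so $J=O(\lambda)$.

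If the cell of $X^j$ has width greater than $M$, then

$$|X^j_w|-|\mathrm{core}(X^j)|\le3\tau/M.\tag{3}$$

For a nonempty run, this follows from the last test that it passed. For a single block, it follows from Lemma 10, since $2d\le2H/M\le2\tau/M$.

*The estimate.* Put $Y^j=X^{j+1}\cup\dots\cup X^J$. Then
$$N_w+2(w-1)=\sum_{j=1}^J|X^j_w\setminus Y^j_w|.$$
Let $g_j$ be the last checkpoint of the cell of $X^j$ with $g_j\le w$, and replace $w$ by $g_j$ in the $j$-th term. If the cell has width $M$, then $g_j=w$ and nothing changes. Otherwise Lemma 9 and (3) show that the term changes by $O(\lambda\tau/M)$.

The cells containing $w$ are nested. Hence every later part has a sample at $g_j$, and we can form the sample of $X^j_{g_j}\setminus Y^j_{g_j}$. The parts do not depend on the checkpoint seed, so (2) gives the size of this set within $\tau/(2M)$ with high probability.

Let $E_\tau$ be the sum of these $J$ estimates. For a large enough constant in the choice of $M$,

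$$\big|E_\tau-N_w-2(w-1)\big|=O(\lambda^2\tau/M)\le\epsilon\tau/64.\tag{4}$$

Using only the parts of $A$, or only those of $B$, gives $|S(A,w)|$ and $|S(B,w)|$ with the same error. By a union bound, all this holds simultaneously for every $w$ and every $\tau\ge2|\mathcal S_w|$.

*Choosing $\tau$.* Try the values of $\tau$ in decreasing order, and stop as soon as $E_\tau+2w\ge\tau/8$. As long as $\tau\ge2|\mathcal S_w|$, the left side is within $\tau/64$ of $|\mathcal S_w|$ by (4). Hence we stop no later than the smallest such $\tau$, and when we stop,
$$\tau\le16|\mathcal S_w|\le64(N_w+w).$$
The error in (4) is then at most $\epsilon(N_w+w)$. Finally,
$$r_w(A,B)=\frac{|S(A,w)|+|S(B,w)|-N_w}{N_w}.$$
This proves Theorem 3. $\Box$

## 6 When the window is needed

The results above depend both on allowing an additive error and on the contiguity of shingles.

**Theorem 4** *Suppose that two documents of length $O(w)$ are read separately, in one pass each and with a common seed, and that an answer is computed from the final memory states. Each of the following tasks needs $\Omega(w)$ bits of memory for success probability $2/3$.*

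(a) *Deciding whether $r_w(A,B)=1$, over an alphabet of six tokens.*

(b) *Distinguishing resemblance $1$ from resemblance $1/2$ when the shingles of a binary document $D$ are the pairs $(D[i],D[i+w])$.*

**Proof:** We reduce from augmented indexing. Alice has $y\in\{0,1\}^m$. Bob has $j$ and $y_{j+1},\dots,y_m$, and must find $y_j$ from one message. This needs $\Omega(m)$ bits, even with shared randomness [16, 1].

(a) Let $m=w-1$. Let $z=0\,y_{j+1}\cdots y_m$, and let $T$ consist of $j-1$ copies of the token 2. Put

$$A=\#^w\,y\,T\,\mathtt a\,\#^w\,z\,T\,\mathtt b\,\#^w,\qquad B=\#^w\,y\,T\,\mathtt b\,\#^w\,z\,T\,\mathtt a\,\#^w.$$

Alice sends the memory states after $\#^wy$, and Bob finishes both passes.

The shingles that contain neither $\mathtt a$ nor $\mathtt b$ are the same in both documents. So are those that contain one of these tokens before their last place, since they start after $y_j$ or after the first token of $z$. The shingle ending in $\mathtt a$ is $y_j\cdots y_mT\mathtt a$ in $A$ and $zT\mathtt a$ in $B$, and symmetrically for $\mathtt b$. Thus the resemblance is 1 exactly when $y_j=0$.

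(b) Let $m=w-2$. Let $A$ be $01y$ followed by $w$ tokens, all 0 except for a 1 in place $j+2$. Its set of pairs is $\{(0,0),(1,0),(y_j,1)\}$. Bob compares it with a fixed document whose set of pairs is $\{(0,0),(1,0),(1,1)\}$. $\Box$

We do not know whether the term $\epsilon w$ in Theorem 3 can be removed, or how close the memory in Theorem 2 can be brought to $O(s)$ words.
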